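\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newenvironment{pf}{\noindent{\bf Proof.}\ }{\hfill$\Box$\medskip}

\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\Var{{\rm Var}}

\title{\bf On the anti-concentration functions of Student's $t$-variables and their weighted sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T_\nu$ be a Student's $t$-variable with $\nu>2$ degrees of freedom, scaled to have variance one, and let $Z$ be an independent standard normal variable. We prove that $\nu\mapsto\P(|T_\nu|\ge y)$ is increasing if $0<y\le\sqrt3$, and first increasing and then decreasing if $y>\sqrt3$. This gives the anti-concentration function $\inf_{n\ge3}\P(|T_n|\ge y)$ in closed form for every $y>0$: it is the tail of $|T_3|$ up to a point $y_*\approx2.098$, and the tail of $|Z|$ from there on. We then consider all unit-variance linear combinations $S$ of independent $t$-variables, each with at least $\nu$ degrees of freedom. For every $y>0$, the infimum of $\P(|S|\ge y)$ equals $\min_{0\le w\le1}\P(|\sqrt w\,T_\nu+\sqrt{1-w}\,Z|\ge y)$. The single variable $T_\nu$ is extremal if and only if $y\le\sqrt3$.
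\end{abstract}

\noindent{\it MSC:} 60E15, 60E07.

\noindent{\it Keywords:} Student's $t$-distribution, anti-concentration, weighted sum, unimodality.

\section{Introduction}

Let $X$ be a linear combination of independent Rademacher variables with variance one. Keller and Klein \cite{KK} proved Tomaszewski's conjecture that $\P(|X|\le1)\ge1/2$. In the opposite direction, Hollom and Portier \cite{HP} proved the conjecture of Hitczenko and Kwapie\'n that $\P(|X|\ge1)\ge7/32$, and they determined the infimum of $\P(|X|\ge y)$ over all such $X$ for each $y>0$.

Hu, Song and Tan \cite{HST} posed the corresponding question for parametric families of distributions. Their main theorem concerns a $t$-variable $X_n$ with $n$ degrees of freedom and the anti-concentration function
$$
A(y)=\inf_{n\ge3}\P\left(|X_n|\ge y\sqrt{\Var(X_n)}\right),\quad y>0.
$$
For $y<\sqrt6/2$, \cite[Theorem 2.4]{HST} reduces this infimum to a minimum over finitely many $n$. The case $y=1$ is closely related to the work of Sun, Hu and Sun \cite{SHS}.

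Recently Hu, Hu, Huang and Li \cite[Theorem 1.3]{HHHL} obtained a finite reduction for every $y>0$, and found that the behaviour for large $n$ changes at $y=\sqrt3$. Their range of $n$ depends on $y$ and is unbounded as $y\to\sqrt3$. It is $3\le n\le4651$ for $y=2$ and $3\le n\le12375$ for $y=3$, and these two minima were evaluated by computer. Both \cite{HST} and \cite{HHHL} compare $n$ with $n+2$, and neither identifies the minimizer for general $y$.

In Section 2, we determine how the probability above varies with the degrees of freedom, regarded as a real parameter. It follows that
$$
A(y)=\min\left\{1-\frac2\pi\left(\arctan y+\frac{y}{1+y^2}\right),\ 2\Phi(-y)\right\},\quad y>0,
$$
where $\Phi$ is the standard normal distribution function.

In Section 3, we return to the setting of \cite{HP} and allow arbitrary linear combinations of independent $t$-variables. Their degrees of freedom may differ, subject to a common lower bound $\nu>2$. We show that, for every $y>0$, it suffices to minimize over combinations of one $t$-variable with $\nu$ degrees of freedom and one Gaussian variable. This one-variable problem is solved for $y\le\sqrt3$ and for large $y$. In particular, when $\nu=3$, the anti-concentration function of this much larger family is still $A(y)$ for $y\le\sqrt3$ and for $y\ge\sqrt8$, and the constant $\sqrt3$ cannot be increased.

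Section 2 uses the variation diminishing property of exponential families (Karlin \cite{Ka}). Section 3 uses the Bessel function representation behind the infinite divisibility of the $t$-distribution (Grosswald \cite{Gr}, Ismail \cite{Is}). It also adapts an idea known for finite sums of Gamma variables, which is to perturb the weights and then use unimodality; see Sz\'ekely and Bakirov \cite{SB} and Roosta-Khorasani and Sz\'ekely \cite{RS}. None of the proofs relies on a computer.

\section{Anti-concentration of a single $t$-variable}

In this section, we write the $t$-distribution as a Gaussian scale mixture, study the mixing distribution, and then find $A(y)$.

For real $\nu>2$, let $X_\nu$ be a $t$-variable with $\nu$ degrees of freedom, and put
$$
T_\nu=\sqrt{\frac{\nu-2}{\nu}}\,X_\nu,\qquad Q_\nu(y)=\P(|T_\nu|\ge y).
$$
Let $\Gamma_p$ denote a Gamma variable with shape $p$ and scale one, and let $Z$ be a standard normal variable independent of all the others. Then $T_\nu$ has the distribution of $Z\sqrt{V_\nu}$, where
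$$
V_\nu=\frac{\lambda}{\Gamma_{\lambda+1}},\qquad\lambda=\frac{\nu-2}{2},\qquad\E[V_\nu]=1.
$$
Fix $y>0$. Throughout the paper,
$$
x=\frac{y^2}{2},\qquad q=\frac32,\qquad\delta=x-q.
$$
Thus $\delta\le0$ if and only if $y\le\sqrt3$. The variable $L=x/\Gamma_{q-1}$ has the distribution of $y^2/Z^2$. Denote its distribution function by $h$ and its density by
$$
G(v)=\frac{x^{q-1}}{\Gamma(q-1)}\,v^{-q}e^{-x/v}\,{\bf 1}_{\{v>0\}}.
$$
The function $G$ is bounded and continuous, strictly increasing on $(0,x/q)$ and strictly decreasing on $(x/q,\infty)$. For any $V\ge0$ independent of $Z$,
\begin{equation}\label{mix}
\P(|Z|\sqrt V\ge y)=\E[h(V)].
\end{equation}

\subsection{Inverse Gamma distribution}

Let $\varphi(t)=t-1-\ln t$. The density of $1/V_\nu$ is $C_\lambda e^{-\lambda\varphi(t)}$, $t>0$, for a constant $C_\lambda$. Moreover,
\begin{equation}\label{Gphi}
G(1/t)=G(1)e^{-q\varphi(t)-\delta(t-1)}.
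\end{equation}
For $u>0$, let $1-a$ and $1+b$ be the two solutions of $\varphi(t)=u$, where $a=a(u)\in(0,1)$ and $b=b(u)>0$. Their reciprocals are $1+\alpha$ and $1-\beta$, where
$$
\alpha=\frac{a}{1-a},\qquad\beta=\frac{b}{1+b}.
$$
Differentiation with respect to $u$ gives
\begin{equation}\label{ode}
a'=\frac1\alpha,\qquad b'=\frac1\beta,\qquad\alpha'=\frac{\alpha}{a^2},\qquad\beta'=\frac{\beta}{b^2}.
\end{equation}
Hence, whenever $F(V_\nu)$ is integrable,
\begin{equation}\label{level}
\E[F(V_\nu)]=C_\lambda\int_0^\infty e^{-\lambda u}\left(\frac{F(1+\alpha)}{\alpha}+\frac{F(1-\beta)}{\beta}\right)du.
\end{equation}
For $0<t<1$ we have $\varphi(1+t)<\varphi(1-t)$ and $\varphi(t)<\varphi(1/t)$. Therefore
\begin{equation}\label{ab}
a<b,\qquad(1-a)(1+b)<1.
\end{equation}
Near $u=0$, inversion of the Taylor series of $\varphi$ gives convergent power series in $\varepsilon=\sqrt{2u}$:
\begin{equation}\label{series}
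a=\varepsilon-\frac{\varepsilon^2}{3}+\frac{\varepsilon^3}{36}+\frac{\varepsilon^4}{270}+\cdots,\qquad
b=\varepsilon+\frac{\varepsilon^2}{3}+\frac{\varepsilon^3}{36}-\frac{\varepsilon^4}{270}+\cdots.
\end{equation}
The two series have equal odd coefficients and opposite even coefficients.

\begin{lem}\label{lemrho}
Let $\rho=3-\frac{2ab}{b-a}$. On $(0,\infty)$, the function $\rho/a^2$ is strictly increasing, the function $\rho/b^2$ is strictly decreasing, and both take values in $(0,1)$. In particular, $b/a$ is increasing.
\end{lem}

\begin{pf}
Put $\eta=1/a-1/b$. By (\ref{ab}), $0<\eta<1$, so $\rho=3-2/\eta<1$. By (\ref{ode}),
$$
\eta'=\frac1{a^2}+\frac1{b^2}-\frac1{a^3}+\frac1{b^3}=\eta^2(1-\eta)-\frac{3\eta-2}{ab},
\qquad
\frac{\rho'}2=\frac{\eta'}{\eta^2}=1-\eta-\frac{\rho}{b-a}.
$$
Let $z$ stand for either $a$ or $-b$, and put $r=\rho/z^2$. In both cases $zz'=1-z$ and $z^2/(b-a)=1/\eta-z$. Hence
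$$
\frac{z^2r'}{2}=1-\eta-r\left(1+\frac1\eta-2z\right).
$$
At a point where $r'=0$ we have $\rho'=2rzz'$, and so $\eta'=\eta^2rzz'$. Differentiating the last display at such a point, we get
\begin{equation}\label{crit}
\frac{z^2r''}{2}=rz'\left(2+rz-\eta^2z\right).
\end{equation}
By (\ref{series}), $\rho=\frac2{15}\varepsilon^2+O(\varepsilon^4)$, which gives the convergent expansions
$$
\frac{\rho}{a^2}=\frac2{15}+\frac4{45}\varepsilon+\cdots,\qquad
\frac{\rho}{b^2}=\frac2{15}-\frac4{45}\varepsilon+\cdots.
$$

Take $z=a$. Then $r>0$ and $r'>0$ for small $u$. At a first zero of $r'$ we would have $r>0$ and $r''\le0$. This contradicts (\ref{crit}), since $a'>0$ and $\eta^2a<1$. So $\rho/a^2$ is strictly increasing. Its limit at infinity is $1$, because $a\to1$ and $b\to\infty$. Thus $0<\rho/b^2<\rho/a^2<1$.

Take $z=-b$. Then $r'<0$ for small $u$, and at a first zero of $r'$ we would have $r''\ge0$. But $(rb)^2=r\rho<1$, so the right side of (\ref{crit}) is $-rb'(2-rb+\eta^2b)<0$. Hence $\rho/b^2$ is strictly decreasing.
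\end{pf}

The next lemma is a standard form of the variation diminishing property (cf. \cite{Ka}). We include the proof because strict inequalities are needed.

\begin{lem}\label{lemvd}
Let $H$ be bounded, continuous and non-constant on $(0,\infty)$. Suppose that $H$ is non-decreasing on $(0,u_0)$ and non-increasing on $(u_0,\infty)$ for some $u_0\in[0,\infty)$. Let $m>0$ be continuous with $\int_0^\infty e^{-\lambda u}m(u)du<\infty$ for all $\lambda>0$, and put
$$
\widehat H(\lambda)=\frac{\int_0^\infty H(u)e^{-\lambda u}m(u)du}{\int_0^\infty e^{-\lambda u}m(u)du}.
$$
Then $\widehat H'$ has at most one zero, and at such a zero it changes from positive to negative. If $H$ is non-increasing, then $\widehat H'>0$ everywhere.
\end{lem}

\begin{pf}
Fix $\lambda$, put $c=\widehat H(\lambda)$, and let $\Pi$ be the probability measure proportional to $e^{-\lambda u}m(u)du$. Then $\int(H-c)d\Pi=0$ and $\widehat H'(\lambda)=-\int(H-c)u\,d\Pi$. The set $\{H>c\}$ is a non-empty interval $(u_1,u_2)$.

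If $u_2=\infty$, then $\widehat H'(\lambda)=-\int(H-c)(u-u_1)d\Pi<0$. So $\widehat H'(\lambda)=0$ implies $u_2<\infty$ and
$$
\widehat H''(\lambda)=\int(H-c)u^2d\Pi=\int(H-c)(u-u_1)(u-u_2)d\Pi<0.
$$
This proves the first assertion. If $H$ is non-increasing, then $u_1=0$, $u_2<\infty$, and $\widehat H'(\lambda)=\int(H-c)(u_2-u)d\Pi>0$.
\end{pf}

\subsection{Student's $t$-distribution}

In probability, $V_\nu\to0$ as $\nu\downarrow2$ and $V_\nu\to1$ as $\nu\to\infty$. Hence
\begin{equation}\label{limits}
\lim_{\nu\downarrow2}Q_\nu(y)=0,\qquad\lim_{\nu\to\infty}Q_\nu(y)=h(1)=2\Phi(-y).
\end{equation}

\begin{thm}\label{thmshape}
(i) If $0<y\le\sqrt3$, then $\nu\mapsto Q_\nu(y)$ is strictly increasing on $(2,\infty)$.

(ii) If $y>\sqrt3$, then there is $\nu^*(y)\in(2,\infty)$ such that $\nu\mapsto Q_\nu(y)$ is strictly increasing on $(2,\nu^*(y)]$ and strictly decreasing on $[\nu^*(y),\infty)$.
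\end{thm}

\begin{pf}
By (\ref{mix}) and (\ref{level}), $Q_\nu(y)=\widehat H(\lambda)$, where
$$
m(u)=\frac1\alpha+\frac1\beta,\qquad H(u)=\frac{\beta h(1+\alpha)+\alpha h(1-\beta)}{\alpha+\beta}.
$$
Neither function depends on $\nu$. Note that $H(0+)=h(1)>0$ and $H(\infty)=0$. Put $G_+=G(1+\alpha)$, $G_-=G(1-\beta)$ and
$$
\sigma=\frac{h(1+\alpha)-h(1-\beta)}{\alpha+\beta},\qquad
\Delta=\frac{b^2-a^2}{\alpha+\beta}=(b-a)(1-a)(1+b).
$$
By (\ref{ode}),
$$
H'=\frac{\beta\alpha'(G_+-\sigma)+\alpha\beta'(\sigma-G_-)}{\alpha+\beta}
=\frac{\alpha\beta\Delta}{(\alpha+\beta)a^2b^2}\,D,
$$
where
\begin{align}
D&=\frac{b^2G_+-a^2G_-}{\Delta}-h(1+\alpha)+h(1-\beta)\label{D1}\\
&=\frac{a^2}{\Delta}(G_+-G_-)+(\alpha+\beta)(G_+-\sigma).\label{D2}
\end{align}
Thus $H'$ has the sign of $D$. By (\ref{Gphi}),
\begin{equation}\label{Gpm}
G_+=G(1)e^{-qu+\delta a},\qquad G_-=G(1)e^{-qu-\delta b}.
\end{equation}

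(i) Here $\delta\le0$, so $G_+\le G_-$. The number $\sigma$ is the average of the strictly unimodal function $G$ over $[1-\beta,1+\alpha]$. Hence $\sigma>\min(G_+,G_-)=G_+$, and $D<0$ by (\ref{D2}). So $H$ is decreasing, and Lemma \ref{lemvd} gives (i).

(ii) Here $\delta>0$. By (\ref{ode}), $\Delta'/\Delta=2/(b-a)-(1+b-a)/(ab)$. Therefore
$$
\Delta\left[\left(\frac{b^2}{\Delta}\right)'-\alpha'\right]
=2(1+b)-\frac{2b^2}{b-a}+\frac{b(1+b-a)}{a}-\frac{(b-a)(1+b)}{a}=\rho.
$$
Since $b^2/\Delta-\alpha=a^2/\Delta+\beta$, we also have $\Delta[(a^2/\Delta)'+\beta']=\rho$. By (\ref{Gpm}),
$$
\frac{dG_+}{du}=-\left(q-\frac\delta\alpha\right)G_+,\qquad
\frac{dG_-}{du}=-\left(q+\frac\delta\beta\right)G_-.
$$
Differentiating (\ref{D1}), we obtain
\begin{equation}\label{Dprime}
\frac{\Delta D'}{a^2G_-}=W-\frac{b^2}{a^2}e^{\delta(a+b)}U,\qquad
U=q-\frac\delta\alpha-\frac\rho{b^2},\quad W=q+\frac\delta\beta-\frac\rho{a^2}.
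\end{equation}
By Lemma \ref{lemrho}, $U$ is strictly increasing with $U(0+)=-\infty$, while $W$ is strictly decreasing with $W>q-1>0$. The factor $(b/a)^2e^{\delta(a+b)}$ is positive and increasing. So the expression for $\Delta D'/(a^2G_-)$ in (\ref{Dprime}) is positive on the initial interval $\{U\le0\}$ and strictly decreasing on $\{U>0\}$. Consequently $D'$ is positive near $0$ and changes sign at most once.

By (\ref{series}), $a^2/\Delta\to3/2$ as $u\downarrow0$, so (\ref{D2}) gives $D(0+)=0$. Hence there is $u_0\in(0,\infty]$ such that $H'>0$ on $(0,u_0)$ and $H'<0$ on $(u_0,\infty)$. Since $H(\infty)<H(0+)$, we have $u_0<\infty$, and Lemma \ref{lemvd} applies.

It remains to show that $\widehat H'$ has a zero. Since $H>h(1)$ on $(0,u_0]$, there are $c_1,c_2>0$ such that
$$
\int_0^\infty(H(u)-h(1))e^{-\lambda u}m(u)du\ge c_1e^{-\lambda u_0/2}-c_2e^{-\lambda u_0},\quad\lambda\ge1.
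$$
Thus $\widehat H(\lambda)>h(1)$ for large $\lambda$. By (\ref{limits}), $\widehat H$ attains its maximum in $(0,\infty)$.
\end{pf}

\begin{thm}\label{thmA}
For every $\nu>2$ and $y>0$,
\begin{equation}\label{inf}
\inf_{\nu'\ge\nu}Q_{\nu'}(y)=\min\{Q_\nu(y),\,2\Phi(-y)\}.
\end{equation}
If $\nu$ is an integer, the same holds with $\nu'$ restricted to the integers. In particular,
$$
A(y)=\left\{\begin{array}{cl}
\displaystyle1-\frac2\pi\left(\arctan y+\frac{y}{1+y^2}\right),&{\rm if}\ 0<y\le y_*,\\[3mm]
2\Phi(-y),&{\rm if}\ y\ge y_*,
\end{array}\right.
$$
where $y_*>\sqrt3$ is the unique positive number at which the two expressions agree.
\end{thm}

\begin{pf}
Both versions of (\ref{inf}) follow from Theorem \ref{thmshape} and (\ref{limits}). The density of $T_3$ is $\frac{2}{\pi}(1+t^2)^{-2}$, so the first expression is $Q_3(y)$.

The difference $Q_3(y)-2\Phi(-y)$ vanishes at $0$ and at $\infty$. Its derivative has the sign of
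$$
\sqrt{\pi/8}\,(1+y^2)^2e^{-y^2/2}-1.
$$
This function is negative at $0$, increases to a positive value at $\sqrt3$, and then decreases to $-1$. So the difference decreases, then increases, then decreases. It is therefore negative on some interval $(0,y_*)$ and positive on $(y_*,\infty)$. Finally, $y_*>\sqrt3$ by Theorem \ref{thmshape}(i).
\end{pf}

\begin{rem}\rm
(i) Numerically, $y_*\approx2.098$.

(ii) Theorem \ref{thmshape} also applies to the concentration function $\inf_{n\ge3}\P(|T_n|\le y)$. This function equals $2\Phi(y)-1$ if and only if $y\le\sqrt3$; the range obtained in \cite[Theorem 1.3(ii)]{HHHL} is $y\le1$. For $y>\sqrt3$, the infimum is attained at the floor or the ceiling of $\max\{3,\nu^*(y)\}$.

(iii) The proof of Theorem \ref{thmshape} works for all $q>1$ and $x>0$. Let $F_{d,\nu}$ be an $F$-variable with $d>0$ and $\nu>2$ degrees of freedom, and take $q=1+d/2$ and $x=\kappa d/2$. We find that $\nu\mapsto\P(F_{d,\nu}\ge\kappa\E[F_{d,\nu}])$ is strictly increasing if $0<\kappa\le1+2/d$, and first increasing and then decreasing if $\kappa>1+2/d$.
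\end{rem}

\section{Anti-concentration of weighted sums}

In this section, we fix $\nu>2$ and consider the family ${\cal S}_\nu$ of all sums $S=\sum_{i=1}^nc_iX_{\nu_i}$. Here $n\ge1$, the $c_i$ are non-zero real numbers, and the $X_{\nu_i}$ are independent $t$-variables with real degrees of freedom $\nu_i\ge\nu$. Its anti-concentration function is
$$
B_\nu(y)=\inf_{S\in{\cal S}_\nu}\P\left(|S|\ge y\sqrt{\Var(S)}\right).
$$
Put $w_i=\Var(c_iX_{\nu_i})/\Var(S)$, so that $\sum_iw_i=1$. Conditioning on the independent mixing variables $V_{\nu_i}$ and using (\ref{mix}), we get
\begin{equation}\label{summix}
\P\left(|S|\ge y\sqrt{\Var(S)}\right)=\E\Big[h\Big(\sum_{i=1}^nw_iV_{\nu_i}\Big)\Big].
\end{equation}

\subsection{Sums of inverse Gamma variables}

We will realize all the mixing variables as integrals against one Gamma process. For this representation of generalized Gamma convolutions, see James, Roynette and Yor \cite{JRY}. Let $(\gamma_s)_{s\ge0}$ be the subordinator with no drift and L\'evy measure $z^{-1}e^{-z}dz$. For $f\ge0$ on $(0,\infty)$ with $\int f\le1$, define
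$$
V[f]=1-\int_0^\infty f(s)ds+\int_0^\infty f(s)d\gamma_s.
$$
This variable is non-negative, has mean one, and is affine in $f$. For $\tau\ge0$,
\begin{equation}\label{laplace}
-\ln\E[e^{-\tau V[f]}]=\tau\left(1-\int f\right)+\int_0^\infty\ln(1+\tau f(s))ds.
\end{equation}

We recall some facts on the Bessel functions $J_\mu$, $Y_\mu$ and $K_\mu$, where $\mu=\nu/2>1$. Put
$$
M_\mu(z)=J_\mu^2(z)+Y_\mu^2(z),\qquad N_\mu(z)=\frac{2}{\pi^2}\int_0^z\frac{dt}{tM_\mu(t)}.
$$
Then $N_\mu$ is an increasing bijection of $(0,\infty)$, and $J_\mu=\sqrt{M_\mu}\sin(\pi N_\mu)$, $Y_\mu=-\sqrt{M_\mu}\cos(\pi N_\mu)$; see \cite[\S10.18]{NIST}. Hence $j_\mu(s):=N_\mu^{-1}(s)$ is a zero of $J_\mu\cos(\pi s)+Y_\mu\sin(\pi s)$. It is the zero of continuous rank $s$ of Elbert and Laforgia \cite{EL}. For $z,s,\zeta>0$, we have
\begin{align}
M_\mu(z)&=\frac8{\pi^2}\int_0^\infty K_0(2z\sinh t)\cosh(2\mu t)dt,\label{nich}\\
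\frac{\partial}{\partial\mu}\ln j_\mu(s)&=2\int_0^\infty K_0(2j_\mu(s)\sinh t)e^{-2\mu t}dt,\label{wat}\\
\frac{K_{\mu-1}(\zeta)}{\zeta K_\mu(\zeta)}&=\frac4{\pi^2}\int_0^\infty\frac{dz}{z(\zeta^2+z^2)M_\mu(z)}.\label{gros}
\end{align}
These are Nicholson's formula \cite[\S13.73]{Wa}, Watson's formula \cite[\S15.6]{Wa}, and the formula of Grosswald \cite{Gr} and Ismail \cite{Is}, respectively. Define
$$
k_\nu(s)=\frac{2(\nu-2)}{j_{\nu/2}(s)^2},\qquad\Omega_\nu(s)=-\frac{k_\nu(s)}{k_\nu'(s)}.
$$
The function $k_\nu$ is a smooth bijection of $(0,\infty)$ with negative derivative.

\begin{lem}\label{lemk}
(i) $\int k_\nu=1$, and $V[k_\nu]$ has the distribution of $V_\nu$.

(ii) $\Omega_{\nu'}\ge\Omega_\nu$ whenever $\nu'\ge\nu$.

(iii) $\Omega_\nu$ is positive and concave on $(0,\infty)$, and hence subadditive.
\end{lem}

\begin{pf}
(i) Put $\zeta=2\sqrt{\lambda\tau}$. Then $\E[e^{-\tau V_\nu}]=2^{1-\mu}\zeta^\mu K_\mu(\zeta)/\Gamma(\mu)$. By (\ref{gros}) and the identity $(\zeta^\mu K_\mu)'=-\zeta^\mu K_{\mu-1}$,
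$$
-\frac{d}{d\tau}\ln\E[e^{-\tau V_\nu}]=\frac{2\lambda K_{\mu-1}(\zeta)}{\zeta K_\mu(\zeta)}
=\int_0^\infty\frac{4\lambda\,dN_\mu(z)}{4\lambda\tau+z^2}=\int_0^\infty\frac{k_\nu(s)\,ds}{1+\tau k_\nu(s)}.
$$
Letting $\tau\downarrow0$ gives $\int k_\nu=\E[V_\nu]=1$. Now integrate in $\tau$ and compare with (\ref{laplace}).

(ii) Since $K_0$ is decreasing, the right side of (\ref{wat}) decreases in $s$. This gives the classical fact that $j_{\mu'}(s)/j_\mu(s)$ is non-increasing in $s$ for $\mu'\ge\mu$. So $k_{\nu'}/k_\nu$ is non-decreasing, which is (ii).

(iii) We have
$$
\Omega_\nu(s)=\frac{j_\mu(s)}{2j_\mu'(s)}=\frac{1}{\pi^2M_\mu(j_\mu(s))},\qquad
\Omega_\nu'(s)=-\frac12\,\frac{d\ln M_\mu(z)}{d\ln z}\bigg|_{z=j_\mu(s)}.
$$
So it suffices to show that $\ln M_\mu(z)$ is convex in $\ln z$. Define $\omega$ by $\omega(\sinh t)=\cosh(2\mu t)/\cosh t$. Then
$$
\frac{d\ln\omega(\sinh t)}{d\ln\sinh t}=2\mu\tanh(2\mu t)\tanh t-\tanh^2t.
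$$
The derivative of the right side is
$$
\frac{2\mu\tanh(2\mu t)-2\tanh t}{\cosh^2t}+\frac{4\mu^2\tanh t}{\cosh^2(2\mu t)},
$$
which is positive for $t>0$ because $\mu>1$. Thus $\ln\omega(v)$ is convex in $\ln v$. By (\ref{nich}),
$$
M_\mu(z)=\frac{8}{\pi^2z}\int_0^\infty K_0(2v)\,\omega(v/z)dv,
$$
and H\"older's inequality gives the required convexity.
\end{pf}

\begin{lem}\label{lemf}
Let $\nu_i\ge\nu$ and $w_i>0$ for $1\le i\le n$, with $\sum_iw_i=1$, and let the $V_{\nu_i}$ be independent. Then $\sum_iw_iV_{\nu_i}$ has the distribution of $V[f_0]$, where $f_0$ is positive, continuous and strictly decreasing, $\int f_0=1$, and $f_0/k_\nu$ is non-decreasing.
\end{lem}

\begin{pf}
Let $f_0$ be the inverse of the smooth decreasing bijection $\theta\mapsto\sum_ik_{\nu_i}^{-1}(\theta/w_i)$ of $(0,\infty)$. For each $\theta>0$, the length of $\{f_0>\theta\}$ is the sum of the lengths of the sets $\{w_ik_{\nu_i}>\theta\}$. Hence
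$$
\int f_0=1,\qquad\int\ln(1+\tau f_0)=\sum_i\int\ln(1+\tau w_ik_{\nu_i}).
$$
The equality in distribution follows from (\ref{laplace}) and Lemma \ref{lemk}(i).

Given $s>0$, put $\theta=f_0(s)$ and $s_i=k_{\nu_i}^{-1}(\theta/w_i)$, so that $s=\sum_is_i$. By Lemma \ref{lemk}(ii) and (iii),
$$
-\frac{f_0(s)}{f_0'(s)}=-\theta\frac{ds}{d\theta}=\sum_i\Omega_{\nu_i}(s_i)\ge\sum_i\Omega_\nu(s_i)\ge\Omega_\nu(s).
$$
This says that $(\ln f_0)'\ge(\ln k_\nu)'$.
\end{pf}

\begin{pro}\label{promin}
Under the assumptions of Lemma \ref{lemf},
$$
\E\Big[h\Big(\sum_iw_iV_{\nu_i}\Big)\Big]\ge\min_{0\le w\le1}\E[h(1-w+wV_\nu)].
$$
\end{pro}

\begin{pf}
Write $k=k_\nu$. Let ${\cal K}$ be the convex set of all $f:(0,\infty)\to[0,\infty)$ such that
$$
\int f\le1,\qquad f/k\ \mbox{is non-decreasing},\qquad f/f_0\ \mbox{is non-increasing}.
$$
By Lemma \ref{lemf}, it contains $f_0$ and all the functions $wk$, $0\le w\le1$. Since $V[wk]$ has the distribution of $1-w+wV_\nu$, it suffices to show that $\Psi(f):=\E[h(V[f])]$ attains its minimum over ${\cal K}$ at a multiple of $k$.

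{\it Step 1. The minimum is attained.} Every $f\in{\cal K}$ is non-increasing, so $f(s)\le1/s$ for all $s$. It follows that $f(s)\le k(s)/k(1)$ for $s\le1$. By Helly's theorem, a minimizing sequence has a subsequence $(f_l)$ converging pointwise to some $f$, and $f\in{\cal K}$ by Fatou's lemma. By dominated convergence,
$$
\E\big|V[f_l]-V[f]\big|\le2\int_0^1|f_l-f|+\left(\int_1^\infty|f_l-f|^2\right)^{1/2}\to0.
$$
As $h$ is Lipschitz, $f$ is a minimizer. Fix this $f$ and write $V=V[f]$.

{\it Step 2. The first variation.} Put
$$
p(z)=\E[G(V+z)],\qquad g(\theta)=\int_0^\infty p(\theta z)e^{-z}dz,\qquad\psi(\theta)=g(\theta)-g(0),
$$
for $z\in\mathbb R$ and $\theta\ge0$. Adding a jump of size $z$ to $\gamma$ at time $s$ increases $V$ by $f(s)z$. So the Mecke equation \cite[Theorem 4.1]{LP} for the Poisson process of jumps gives, for every integrable $\xi$,
$$
\E\left[G(V)\int\xi\,d\gamma\right]=\int_0^\infty\!\!\int_0^\infty\xi(s)z\,p(f(s)z)\frac{e^{-z}}{z}dz\,ds=\int_0^\infty\xi(s)g(f(s))ds.
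$$
Take $\xi=wk-f$ with $0\le w\le1$. Since ${\cal K}$ is convex and $h'=G$ is bounded, the minimality of $f$ implies
\begin{equation}\label{var}
0\le\frac{d}{dt}\Psi(f+t\xi)\Big|_{t=0+}=\int_0^\infty(wk(s)-f(s))\,\psi(f(s))ds.
\end{equation}

{\it Step 3. The shape of $\psi$.} Take $L$ independent of $V$. Then $p$ is a bounded continuous density of $L-V$. The variable $L$ is stable with index $1/2$, and hence self-decomposable. The L\'evy density of $V$ is $z^{-1}$ times the non-increasing function $z\mapsto\int_{\{f>0\}}e^{-z/f(s)}ds$, so $V$ is self-decomposable as well \cite[Corollary 15.11]{Sa}. Thus $L-V$ is self-decomposable. By Yamazato's theorem \cite{Ya}, every self-decomposable distribution on $\mathbb R$ is unimodal.

We may therefore apply Lemma \ref{lemvd} to the restriction of $p$ to $(0,\infty)$, with $m=1$ and parameter $1/\theta$. Since $g(0)=p(0)>0=g(\infty)$, the function $g$ is either strictly decreasing, or strictly increasing and then strictly decreasing. So there is $\theta_0\in[0,\infty)$ such that $\psi>0$ on $(0,\theta_0)$, $\psi(\theta_0)=0$, and $\psi$ is strictly decreasing on $[\theta_0,\infty)$. In particular,
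\begin{equation}\label{sign}
\psi(\theta)-\psi(\bar\theta)\ \mbox{has the sign of}\ \bar\theta-\theta\quad\mbox{whenever}\ \theta>0,\ \bar\theta\ge\theta_0.
\end{equation}

{\it Step 4. The minimizer is a multiple of $k$.} Suppose that it is not. The two monotonicity conditions defining ${\cal K}$ force $f$ to be positive and continuous, and $f=(f/f_0)f_0$ is strictly decreasing. The ratio $r=f/k$ is continuous, non-decreasing and non-constant. Since $\int rk\le1=\int k$, we have $r(0+)<1$.

Let $s_0=\sup\{s:f(s)>\theta_0\}\in[0,\infty]$, with $\sup\emptyset=0$. If $s_0$ is $0$ or $\infty$, interpret $r(s_0)$ as a limit. We choose $w$, $\bar s$ and $\bar\theta$ as follows.
\begin{itemize}
\item If $r(s_0)\le1$, take $w=r(s_0)$, $\bar s=s_0$ and $\bar\theta=\theta_0$. Then $\psi(\bar\theta)=0$.
\item If $r(s_0)>1$, take $w=1$, choose $\bar s\in(0,s_0)$ with $r(\bar s)=1$, and put $\bar\theta=f(\bar s)>\theta_0$. Then $\psi(\bar\theta)<0$ and $\int(wk-f)\ge0$.
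\end{itemize}
In both cases $\psi(\bar\theta)\int(wk-f)\le0$. Moreover, $wk-f\ge0$ and $f>\bar\theta$ on $(0,\bar s)$, while $wk-f\le0$ and $f<\bar\theta$ on $(\bar s,\infty)$. The continuous function $wk-f$ does not vanish identically. Hence, by (\ref{sign}),
$$
\int(wk-f)\psi(f)=\int(wk-f)\big(\psi(f)-\psi(\bar\theta)\big)+\psi(\bar\theta)\int(wk-f)<0.
$$
This contradicts (\ref{var}).
\end{pf}

\subsection{Sums of $t$-variables}

\begin{thm}\label{thmsum}
For every $\nu>2$ and $y>0$,
\begin{equation}\label{B}
B_\nu(y)=\min_{0\le w\le1}\P\left(\big|\sqrt w\,T_\nu+\sqrt{1-w}\,Z\big|\ge y\right).
\end{equation}
If $\nu$ is an integer, the infimum is unchanged when all the $\nu_i$ are required to be integers. Furthermore:

(i) $B_\nu(y)=Q_\nu(y)$ if and only if $y\le\sqrt3$.

(ii) There is a finite $y_\nu$ such that $B_\nu(y)=2\Phi(-y)$ for all $y\ge y_\nu$. For $\nu=3$, one can take $y_3=\sqrt8$.
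\end{thm}

\begin{pf}
By (\ref{mix}), the probability in (\ref{B}) is
$$
R(w):=\E[h(1-w+wV_\nu)].
$$
So $B_\nu(y)\ge\min R$ by (\ref{summix}) and Proposition \ref{promin}. Conversely, let $T_n'$ be a copy of $T_n$ independent of $T_\nu$, for integers $n\ge\nu$. The variable $\sqrt w\,T_\nu+\sqrt{1-w}\,T_n'$ belongs to ${\cal S}_\nu$ and has variance one, and its two-sided tail at $y$ tends to $R(w)$ as $n\to\infty$. This proves (\ref{B}) and the assertion about integers.

(i) The function $R$ is continuously differentiable on $[0,1]$. By (\ref{level}),
\begin{equation}\label{Rprime}
R'(w)=\E[(V_\nu-1)G(1-w+wV_\nu)]=C_\lambda\int_0^\infty e^{-\lambda u}\big(G(1+w\alpha)-G(1-w\beta)\big)du.
\end{equation}
If $y>\sqrt3$, then $G(1+\alpha)>G(1-\beta)$ by (\ref{Gpm}). Thus $R'(1)>0$ and $B_\nu(y)<R(1)=Q_\nu(y)$.

Now let $y\le\sqrt3$. For fixed $u$, put
$$
d(w)=\varphi\left(\frac1{1+w\alpha}\right)-\varphi\left(\frac1{1-w\beta}\right).
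$$
Then $d(0)=d(1)=0$. For $0<w<1$, the derivative
$$
d'(w)=w\left[(1/\alpha+w)^{-2}-(1/\beta-w)^{-2}\right]
$$
has the sign of $1/\beta-1/\alpha-2w$. Hence $d>0$ on $(0,1)$. Since $\delta\le0$, (\ref{Gphi}) gives $G(1+w\alpha)<G(1-w\beta)$ for $0<w<1$. By (\ref{Rprime}), $R$ is strictly decreasing, and so $B_\nu(y)=R(1)=Q_\nu(y)$.

(ii) Let $x>q$ and $0<w\le1$. The density $\pi_\nu$ of $V_\nu$ is proportional to $v^{-\lambda-2}e^{-\lambda/v}$, so $(v^2\pi_\nu)'=\lambda(1-v)\pi_\nu$. Integrate by parts in the first expression in (\ref{Rprime}) and substitute $z=1-w+wv$. We find that $R'(w)$ is a positive multiple of
$$
\int_{1-w}^\infty G'(z)\chi_w(z)dz,\qquad\chi_w(z)=(z-1+w)^{-\lambda}\exp\left(-\frac{\lambda w}{z-1+w}\right).
$$
Since $\chi_w'/\chi_w=-\lambda(z-1)/(z-1+w)^2$, the ratio $\chi_w/\chi_1$ is non-increasing on $[1,\infty)$. Also $G'>0$ on $(0,z_0)$ and $G'<0$ on $(z_0,\infty)$, where $z_0=x/q>1$. Therefore
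$$
\int_{1-w}^\infty G'\chi_w\ge\int_1^\infty G'\chi_w\ge\frac{\chi_w(z_0)}{\chi_1(z_0)}\int_1^\infty G'\chi_1.
$$
The substitution $t=1/z$ shows that the last integral is a positive multiple of
$$
I(x)=\int_0^1(xt-q)\,t^{q+\lambda-1}e^{-(x+\lambda)t}dt.
$$
So whenever $I(x)>0$, the function $R$ is increasing and $B_\nu(y)=R(0)=2\Phi(-y)$. As $x\to\infty$,
$$
(x+\lambda)^{q+\lambda}I(x)\to\Gamma(q+\lambda+1)-q\Gamma(q+\lambda)=\lambda\Gamma(q+\lambda)>0,
$$
which proves that $y_\nu$ exists.

For $\nu=3$ we have $\lambda=1/2$. With $c=x+1/2$, direct integration gives
$$
c^3I(x)=\frac c2-1-e^{-c}\left(c^3-\frac c2-1\right).
$$
If $y\ge\sqrt8$, then $c\ge9/2$, and $c^3e^{-c}\le(9/2)^3e^{-9/2}<5/4\le c/2-1$. Hence $I(x)>0$.
\end{pf}

\begin{rem}\rm
By Theorems \ref{thmA} and \ref{thmsum}, $B_3(y)=A(y)$ for $y\le\sqrt3$ and for $y\ge\sqrt8$, whereas $B_3(y)<A(y)$ for $\sqrt3<y\le y_*$. The characteristic function of $T_3$ is $(1+|t|)e^{-|t|}$, so for every $y>0$ formula (\ref{B}) reads
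$$
B_3(y)=1-\frac2\pi\max_{0\le w\le1}\int_0^\infty\frac{\sin(ty)}{t}\left(1+\sqrt w\,t\right)e^{-\sqrt w\,t-(1-w)t^2/2}dt.
$$
We have not determined the optimal $w$ for $\sqrt3<y<\sqrt8$, and we do not claim that the constant $\sqrt8$ is best possible.
\end{rem}

\end{document}
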